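\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\mix}{P_{\mathrm{mix}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Complete-Case Threshold for Geometric Ergodicity of Data Augmentation with Imputation in Bayesian Robust Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate regression with Student's $t$ errors and missing responses can be fitted by a data augmentation algorithm that imputes missing entries in every iteration.
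For non-monotone missing structures, earlier work establishes only Harris ergodicity.
We prove geometric ergodicity for every missing structure, under a condition on the number $n_c$ of complete cases that does not involve the sample size.
With $p$ predictors, $d$ responses, $\nu$ degrees of freedom and the independence Jeffreys prior, it suffices that $n_c\ge p+2d$ and $\nu(n_c-p-d+1)>pd$.
This holds for Lebesgue almost every value of the observed responses and of the predictors other than an intercept.
A second condition, which does involve the sample size, applies to arbitrary designs and tied data.
The factor $2$ cannot be lowered.
In the location--scatter model with the same prior and a fixed $\nu>1/2$, the number of complete cases that guarantees geometric ergodicity for all missing structures and almost all data is $2d$ minus a term of exact order $\sqrt d$.
By contrast, $d+1$ complete cases already give a proper posterior for almost all data.
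\end{abstract}

\section{Introduction}

Data augmentation (Tanner and Wong, 1987) is a standard way to sample from a posterior distribution when multivariate data are incomplete (Schafer, 1997).
We ask when it converges at a geometric rate in linear regression with heavy-tailed errors and an arbitrary missing structure.
The question matters because geometric ergodicity gives the central limit theorem on which Monte Carlo standard errors rest.

When the errors are scale mixtures of normals, the algorithm of Liu (1996) treats the mixing weights as latent variables.
For complete data, Roy and Hobert (2010) and Hobert et al.\ (2018) proved geometric ergodicity by drift and minorization.
For $t$ errors, their conditions require the degrees of freedom to grow with the sample size~$n$.
More recent results allow few degrees of freedom; see Hamura (2026), the work cited there, and de la Cruz and Humeniy (2026).
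These results do not treat missing responses.

The closest work is that of Li, Qin and Jones (2022).
They distinguish the DA algorithm, which imputes nothing and needs a monotone missing structure, from the DAI algorithm, which imputes enough entries to make the structure monotone.
They prove that DA is geometrically ergodic under conditions that, for $t$ errors, again require roughly $\nu>n$.
For DAI they prove Harris ergodicity for almost all data, with no rate.
So there has been no rate for the algorithm that general missing structures require, and none for either algorithm when $\nu$ is fixed and the incomplete sample is large.

We close both gaps for errors with polynomial tails and almost all data.
Under the independence Jeffreys prior, every DAI algorithm is geometrically ergodic when the number $n_c$ of complete cases satisfies
\[
n_c\ge p+2d \qquad\text{and}\qquad \nu>\frac{pd}{n_c-p-d+1}.
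\]
The incomplete cases may be arbitrarily numerous, and their patterns are unrestricted.
``Almost all'' refers to the observed responses and to the predictors other than an intercept, so the result is suited to continuous predictors.
For categorical predictors or tied responses we give a separate condition, which depends on the ratio of certain complete-case counts to~$n$.

The requirement of about $2d$ complete cases is real.
In the location--scatter $t$ model with the Jeffreys prior, $d+1$ complete cases make the posterior proper for almost all data.
Yet whenever $d<n_c\le 2d-\sqrt{24\nu d}-3$, there is a missing structure for which the fully imputing algorithm fails to be geometrically ergodic for almost \emph{every} data set.
For fixed $\nu>1/2$, our sufficient condition matches this bound, up to the constant in front of $\sqrt d$.

We do not use a drift function.
A Cram\'er--Rao argument reduces the problem to a Poincar\'e inequality for the posterior in an affine invariant metric.
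We prove that inequality by raising the small eigenvalues of the scatter matrix, and only then lowering the large ones.
The main point is that an incomplete case resists the first operation only if the parameter fits it almost exactly.
For almost all data, the number of such fits is bounded by a dimension count that does not depend on~$n$.

Some ingredients are borrowed.
Deducing a spectral gap from the geometry of the target and the continuity of the kernel is an established strategy; see Andrieu et al.\ (2023) and, for data augmentation, Lee and Zhang (2024).
Counting the observations in a subspace goes back to the study of $t$ likelihoods by Kent and Tyler (1991).
Papaspiliopoulos and Roberts (2008) showed that Gibbs samplers for heavy-tailed models can lose geometric ergodicity by moving too slowly in the tails, and our lower bound is a phenomenon of that kind.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} the algorithms.
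Section~\ref{sec:ca} contains the results, and Section~\ref{sec:ex} applies them to some examples.
The longer proofs are in the appendices.

\section{The Regression Model with Missing Responses}\label{sec:model}

Let $x_1,\dots,x_n\in\R^p$ be known predictors.
Independently for $i=1,\dots,n$, let
\[
Y_i\mid W_i,B,\Sigma\sim \mathrm N_d(B^\top x_i,\Sigma/W_i),\qquad W_i\sim\mix .
\]
The parameter $\theta=(B,\Sigma)$ lies in the set $\Theta$ of pairs formed by a $p\times d$ matrix and a positive definite $d\times d$ matrix.
Its prior density is proportional to
\begin{equation}\label{eq:prior}
|\Sigma|^{-(m+1)/2}\exp\{-\tfrac12\tr(\Sigma^{-1}A)\},
\end{equation}
where $m\in\R$ and $A$ is positive semidefinite.
The independence Jeffreys prior has $m=d$ and $A=0$.

In case~$i$ we observe the coordinates in a nonempty set $O_i\subseteq\{1,\dots,d\}$ of size $d_i$.
The family $(O_i)$ is the \emph{missing structure}, and the missingness mechanism is assumed ignorable.
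A case is \emph{complete} if $d_i=d$, and $n_c$ is the number of complete cases.
For a vector $u$, write $u_O$ for the subvector indexed by~$O$, and write $\Sigma_O$ for the corresponding principal submatrix.
Put
\[
z_i=(x_i,y_{i,O_i})\in\R^{p+d_i},\qquad
r_i=(y_i-B^\top x_i)_{O_i}^\top\,\Sigma_{O_i}^{-1}\,(y_i-B^\top x_i)_{O_i}.
\]
The posterior $\pi$ has density proportional to the product of \eqref{eq:prior} and $\prod_i L_i$, where
\[
L_i=|\Sigma_{O_i}|^{-1/2}G_{d_i/2}(r_i),\qquad G_s(r)=\int_0^\infty w^se^{-rw/2}\,\mix(\mathrm dw).
\]

We use two conditions.
\begin{itemize}
\item[(H1)] The vectors $z_i$ of the complete cases span $\R^{p+d}$, and $n_c>p+2d-m-1$.
\item[(H2)] $\mix$ has a density $p_{\mathrm{mix}}$ such that, for some $\nu>0$, the ratio $p_{\mathrm{mix}}(w)/w^{\nu/2-1}$ has a finite positive limit as $w\to0$. Moreover, $\int w^{d/2+2}\,\mix(\mathrm dw)<\infty$.
\end{itemize}
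Condition (H2) holds for $t$ errors with $\nu$ degrees of freedom, where $\mix$ is $\mathrm{Gamma}(\nu/2,\nu/2)$.
It also holds for every gamma, beta and Weibull mixing distribution, with $\nu$ equal to twice the (first) shape parameter.

We write $a\lesssim b$ if $a\le Cb$ for a constant that depends only on the data, the prior and $\mix$, and $a\asymp b$ if also $b\lesssim a$.
Under (H2), $G_s$ is positive and continuous on $[0,\infty)$ for $0\le s\le d/2+2$.
The substitution $w\mapsto w/r$ shows that $r^{s+\nu/2}G_s(r)$ has a finite positive limit as $r\to\infty$.
Hence
\begin{equation}\label{eq:tail}
G_s(r)\asymp(1+r)^{-s-\nu/2},\qquad L_i\asymp|\Sigma_{O_i}|^{-1/2}(1+r_i)^{-(\nu+d_i)/2}.
\end{equation}

Let $\mathcal Z$ be the affine space of all possible data $(z_1,\dots,z_n)$.
If the model has an intercept, the first coordinate of every $x_i$ is fixed at~$1$.
All other coordinates are free.
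``Almost all data'' always refers to Lebesgue measure on~$\mathcal Z$.

\section{The Algorithms}\label{sec:alg}

A \emph{completion} is a family of sets $O_i'\supseteq O_i$ that is totally ordered by inclusion.
After permuting rows and columns, it is a monotone missing structure.
Given the current value $\theta$, the DAI algorithm for this completion performs two steps.
\begin{enumerate}
\item \textbf{I step.} Draw $W_1,\dots,W_n$ and the entries $Y_{ij}$, $j\in O_i'\setminus O_i$, from their conditional distribution given $\theta$ and the observed data.
\item \textbf{P step.} Draw the next value of $\theta$ from its conditional distribution given these variables and the observed data.
\end{enumerate}
Under (H1), the distribution in the P step is proper for all weights and imputed values, and it can be sampled with normal and chi-square variables (Liu, 1996; Li et al., 2022, Section~3 and Appendix~A).

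If $(O_i)$ is itself totally ordered, we may take $O_i'=O_i$.
This is the DA algorithm, and our positive results include it.
At the other extreme, \emph{full imputation} takes every $O_i'$ equal to $\{1,\dots,d\}$.

\section{Convergence Analysis}\label{sec:ca}

\subsection{Preliminaries}

Suppose that $\pi$ is proper, and let $K$ be the transition kernel of a DAI chain on~$\Theta$.
It is reversible with respect to~$\pi$ and positive semidefinite on $L^2(\pi)$.
The chain has a \emph{spectral gap} if the norm of $K$ on the mean-zero functions in $L^2(\pi)$ is less than~$1$.
It is \emph{geometrically ergodic} if, for some $\rho<1$ and some finite function $M_0$,
\[
\|K^t(\theta,\cdot)-\pi\|_{\mathrm{TV}}\le M_0(\theta)\rho^t\qquad\text{for all }\theta\in\Theta\text{ and }t\ge1 .
\]
A reversible, geometrically ergodic chain has a spectral gap, and its ergodic averages obey a central limit theorem for every function in $L^2(\pi)$ (Roberts and Rosenthal, 1997, Theorem~2.1 and Corollary~2.1).
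Since such a chain is Harris ergodic, the limit theorem holds from every starting point (Meyn and Tweedie, 2009, Proposition~17.1.6).

\subsection{Geometric ergodicity of the DAI algorithm}

The following is our main result.

\begin{theorem}\label{thm:generic}
Fix $p$, $d$ and any missing structure.
There is a closed null set $\mathcal N\subset\mathcal Z$ with the following property.
Suppose that the data lie outside $\mathcal N$, that (H1) and (H2) hold, and that
\begin{equation}\label{eq:C1}
(n_c-p-d+\ell)(\nu+d-\ell)>pd+\tfrac12(d-\ell)(d+\ell+1)+\ell(m-\ell),\qquad \ell=1,\dots,d.
\end{equation}
Then the posterior is proper.
For every completion, the DAI chain has a spectral gap and is geometrically ergodic.
\end{theorem}

\begin{remark}\label{rem:simple}
Condition \eqref{eq:C1} holds whenever
\[
n_c\ge p+2d\qquad\text{and}\qquad \nu(n_c-p-d+1)>d\{p+\max(m-d,0)\}.
\]
Indeed, the first inequality gives $(n_c-p-d+\ell)(d-\ell)\ge\frac12(d-\ell)(d+\ell+1)+\ell(d-\ell)$.
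The second gives $(n_c-p-d+\ell)\nu>pd+\ell(m-d)$.
Their sum is \eqref{eq:C1}.
\end{remark}

The index $\ell$ counts the eigenvalues of $\Sigma$ that collapse together.
As they collapse, each of at least $n_c-p-d+\ell$ complete cases becomes an outlier and lowers the likelihood at rate $\nu+d-\ell$.
The first two terms on the right of \eqref{eq:C1} bound the number of residuals that can vanish simultaneously.
The last term comes from the prior and the volume element.

The set $\mathcal N$ may contain designs with categorical predictors and data with ties.
The next result has no exceptional set.
Let $f_\ell$ be the largest number of complete cases whose vectors $z_i$ lie in a common linear subspace of $\R^{p+d}$ of codimension~$\ell$.

\begin{theorem}\label{thm:all}
The conclusions of Theorem~\ref{thm:generic} hold for any missing structure and any data, provided that (H1) and (H2) hold and
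\begin{equation}\label{eq:C2}
(n_c-f_\ell)(\nu+d)>\ell(n+m-\ell),\qquad \ell=1,\dots,d.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:clt}
Under the assumptions of either theorem, the ergodic average of every function in $L^2(\pi)$ obeys a central limit theorem from every starting point.
If in addition $n_c>p+2d-m+3$, this applies to all entries of $B$ and~$\Sigma$.
\end{corollary}

These three results are proved in Appendices \ref{app:gap} and~\ref{app:poincare}.

\subsection{Failure of geometric ergodicity with fewer complete cases}

For the rest of this section, consider the \emph{location--scatter model}: $p=1$ and $x_i=1$, the errors are $t$ with $\nu$ degrees of freedom, and the prior is the independence Jeffreys prior.

\begin{theorem}\label{thm:fail}
In the location--scatter model, suppose that for some integer $q\ge1$,
\begin{equation}\label{eq:fail}
d<n_c<\frac{q(2d-3q)}{\nu+q}.
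\end{equation}
Let the sample consist of $n_c$ complete cases, $q+1$ cases in which exactly the first $d-q$ coordinates are observed, and $n'$ cases in which exactly the last $q$ coordinates are observed.
If $n'$ is large enough, depending only on $(d,\nu,q,n_c)$, then for almost all data the posterior is proper, but the DAI chain with full imputation has no spectral gap and is not geometrically ergodic.
\end{theorem}

This is the structure that arises when two files are merged with the help of a few complete records.
The proof, in Appendix~\ref{app:fail}, exhibits regions in which $\Sigma$ has $q$ very large and $d-q$ very small eigenvalues.
There, the $q+1$ cases are fitted almost exactly, which keeps the small eigenvalues small.
The $n'$ cases keep the large eigenvalues large.
The chain could escape by changing the regression of the other coordinates on the first~$q$, but the imputed values hold that regression nearly fixed.

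\subsection{Comparison of the two bounds}

Let $n^*(d,\nu)$ be the smallest integer $N>d$ with the following property in the location--scatter model.
For every sample size and every missing structure with $n_c\ge N$, all DAI chains are geometrically ergodic for almost all data.

\begin{corollary}\label{cor:threshold}
For $\nu\ge1/2$ and every $d$,
\[
2d-\sqrt{24\nu d}-3\;<\;n^*(d,\nu)\;<\;2d-\sqrt{(4\nu-2)d}+2\nu+\tfrac52 .
\]
In particular, for fixed $\nu>1/2$, the difference $2d-n^*(d,\nu)$ is of exact order $\sqrt d$ as $d\to\infty$.
\end{corollary}

\begin{proof}
Take $q=\lceil\sqrt{2\nu d/3}\,\rceil$. Then
\[
\frac{q(2d-3q)}{\nu+q}>2d-3q-\frac{2\nu d}{q}>2d-\sqrt{24\nu d}-3 .
\]
Theorem~\ref{thm:fail} now gives the lower bound.

For the upper bound, put $p=1$, $m=d$, $j=d-\ell$ and $n_c=2d-s$.
The left side of \eqref{eq:C1} minus the right side equals
\[
(2\nu-1)d+\tfrac12j^2-j(s+\nu+\tfrac32)-\nu(s+1).
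\]
Minimizing over real $j$ shows that this is at least
\[
(2\nu-1)d-\tfrac12(s+\nu+\tfrac32)^2-\nu(s+1)>(2\nu-1)d-\tfrac12(s+2\nu+\tfrac32)^2 .
\]
The last expression vanishes at $s=\sqrt{(4\nu-2)d}-2\nu-\frac32$.
The left side of \eqref{eq:C1} increases with $n_c$, so \eqref{eq:C1} holds whenever $n_c\ge2d-\sqrt{(4\nu-2)d}+2\nu+\frac32$.
This bound exceeds $d+1$, so (H1) holds for almost all data, and Theorem~\ref{thm:generic} applies.
\end{proof}

\section{Examples}\label{sec:ex}

The simulations of Li et al.\ (2022, Section~5) have $n=50$ and $p=d=m=2$, with an intercept, one normally distributed predictor, and $n_c\ge35$.
Their $t$ models have $\nu=4$, $16$ and $50$.
Their theorem for DA requires $\nu>51$, so it covers none of these models.
By Remark~\ref{rem:simple}, both DA and DAI are geometrically ergodic for every $\nu>1/8$, with probability one over the simulated data.

For a larger problem, take $p=5$, $d=10$, $\nu=4$ and the Jeffreys prior.
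Then $27$ complete cases suffice for almost all data, however many incomplete cases there are.

For a categorical design, take two groups and the Jeffreys prior.
Let $g$ be the smaller of the two numbers of complete cases, and suppose that $g\ge d+1$.
For almost all responses, a hyperplane whose equation involves the response contains at most $d+1$ of the complete $z_i$.
Hence $f_\ell\le f_1=n_c-g$.
Since $\ell(n+d-\ell)\le dn$, Theorem~\ref{thm:all} applies when $g(\nu+d)>dn$.
With $d=3$, equal groups, and $80\%$ of each group complete, this reads $\nu>4.5$.

\section{Conclusion}

For errors with polynomial tails and almost all data, a bounded number of complete cases makes Liu's algorithm geometrically ergodic, whatever the rest of the missing structure.
In the location--scatter $t$ model with the Jeffreys prior and fixed $\nu>1/2$, that number is asymptotically twice the number that makes the posterior proper.

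Several questions remain.
Our spectral gap is not explicit, and it depends on the data and on~$n$.
We do not know whether the term $pd$ in \eqref{eq:C1} is needed.
Theorem~\ref{thm:fail} concerns full imputation, and we have not determined how far a careful choice of completion can lower the threshold.

\vspace{0.8cm}
\noindent{\bf\LARGE Appendix}
\appendix

\section{From a Poincar\'e Inequality to Geometric Ergodicity}\label{app:gap}

Write $\|\cdot\|$ for the operator norm of a matrix.
For a tangent vector $\dot\theta=(\dot B,\dot\Sigma)$ at $\theta$, put
\[
\|\dot\theta\|_\theta=\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|+\|\dot B\Sigma^{-1/2}\| .
\]
Let $h$ and $H\ge0$ be bounded measurable functions on $\Theta$.
We call $H$ an \emph{upper gradient} of~$h$ if, along every $C^1$ path,
\[
|h(\theta_1)-h(\theta_0)|\le\int_0^1H(\theta_s)\,\|\dot\theta_s\|_{\theta_s}\df s .
\]
The following proposition is proved in Appendix~\ref{app:poincare}.

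\begin{proposition}\label{pro:poincare}
Under the assumptions of Theorem~\ref{thm:generic} or Theorem~\ref{thm:all}, the posterior is proper, and $\var_\pi h\lesssim\int H^2\df\pi$ whenever $H$ is an upper gradient of~$h$.
If also $n_c>p+2d-m+3$, then $\int(1+\|\Sigma\|+\|B\|^2)^2\df\pi<\infty$.
\end{proposition}

Let $Z$ consist of all the weights and all the missing entries.
Write $E_\theta$ and $\var_\theta$ for its conditional mean and variance given $\theta$ and the observed data.
Put $Q_i=(Y_i-B^\top x_i)^\top\Sigma^{-1}(Y_i-B^\top x_i)$.

\begin{lemma}\label{lem:info}
Assume (H2). Then $E_\theta(W_i+W_iQ_i)^2\lesssim1$, uniformly in $\theta$.
There is a constant $C$ such that, for every bounded measurable $g$, the function $h(\theta)=E_\theta\,g(Z)$ has upper gradient $C\{\var_\theta g(Z)\}^{1/2}$.
\end{lemma}

\begin{proof}
Given $\theta$ and $W_i$, the variable $W_iQ_i-W_ir_i$ is chi-square with $d-d_i$ degrees of freedom.
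By \eqref{eq:tail},
\[
E_\theta W_i^2=G_{d_i/2+2}(r_i)/G_{d_i/2}(r_i)\lesssim(1+r_i)^{-2}.
\]
This proves the first claim.

With respect to the product of $\mix^{\otimes n}$ and Lebesgue measure, $Z$ has density
\[
p_\theta=\text{const}\cdot\prod_{i=1}^n|\Sigma|^{-1/2}w_i^{d/2}e^{-w_iQ_i/2}\big/L_i(\theta).
\]
This is $C^1$ in $\theta$ for each value of $Z$.
Differentiation along a path gives
\[
|\dot Q_i|\le(Q_i+2|x_i|Q_i^{1/2})\|\dot\theta\|_\theta,\qquad
|\dot r_i|\le(r_i+2|x_i|r_i^{1/2})\|\dot\theta\|_\theta .
\]
For the second bound, we use that $-a\Sigma\preceq\dot\Sigma\preceq a\Sigma$ passes to principal submatrices, and that $u_O^\top\Sigma_O^{-1}u_O\le u^\top\Sigma^{-1}u$.
The derivatives of $\log|\Sigma|$ and $\log|\Sigma_{O_i}|$ are at most $d\|\dot\theta\|_\theta$ in absolute value.
Also, $|G_s'(r)/G_s(r)|=G_{s+1}(r)/\{2G_s(r)\}\lesssim(1+r)^{-1}$ for $s\le d/2$.
The score $S_s=\partial_s\log p_{\theta_s}$ therefore satisfies
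\[
|S_s|\lesssim\Big\{1+\sum_i(W_i+W_iQ_i)\Big\}\|\dot\theta_s\|_{\theta_s},
\qquad E_{\theta_s}S_s^2\lesssim\|\dot\theta_s\|_{\theta_s}^2 .
\]
By Fubini's theorem, $h(\theta_b)-h(\theta_a)=\int_a^bE_{\theta_s}\{g(Z)S_s\}\df s$ for all $a<b$.
Taking $g=1$ shows that $E_{\theta_s}S_s=0$ for almost every $s$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:generic} and \ref{thm:all} and Corollary \ref{cor:clt}]
Let $f$ be bounded with $\pi f=0$.
Let $g(Z)$ be the conditional mean of $f(\theta)$ given the variables drawn in the I step.
These variables form a subvector of~$Z$, and $Kf(\theta)=E_\theta\,g(Z)$.
Write $\|\cdot\|_2$ for the $L^2(\pi)$ norm.
Lemma~\ref{lem:info} and Proposition~\ref{pro:poincare} give
\[
\|Kf\|_2^2\le C\int\var_\theta g(Z)\,\pi(\mathrm d\theta)=C\{Eg(Z)^2-\|Kf\|_2^2\}\le C\{\|f\|_2^2-\|Kf\|_2^2\}.
\]
Bounded functions are dense, so $K$ has norm at most $\rho=\{C/(1+C)\}^{1/2}<1$ on mean-zero functions.

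Now fix $\theta$, and let $D$ be the dimension of $\Theta$.
By Lemma~\ref{lem:info}, the functions $K^tf$ with $t\ge1$ and $|f|\le1$ are Lipschitz near $\theta$, with a common constant.
A Euclidean ball of small radius $\delta$ around $\theta$ has posterior mass at least a multiple of $\delta^D$.
Comparing $K^tf(\theta)$ with its $\pi$-average over this ball gives
\[
|K^tf(\theta)-\pi f|\le C_\theta(\delta+\delta^{-D/2}\rho^t).
\]
Choose $\delta$ proportional to $\rho^{2t/(D+2)}$.
This proves geometric ergodicity from every starting point.
Corollary~\ref{cor:clt} follows from the facts recalled in Section~\ref{sec:ca} and the moment bound in Proposition~\ref{pro:poincare}.
\end{proof}

\section{Proof of Proposition~\ref{pro:poincare}}\label{app:poincare}

\subsection{Counting near-exact fits}

Put $M=I+B^\top B$.
For $\ell\in\{1,\dots,d\}$, let $\mathcal T_\ell$ be the set of pairs $(B,\Sigma^0)$ in which $\Sigma^0$ is positive semidefinite of rank $d-\ell$.
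It is a semialgebraic set of dimension
\[
N_\ell=pd+\tfrac12(d-\ell)(d+\ell+1).
\]
For each such pair and each case $i$, choose a basis $u_{i1},\dots,u_{id_i}$ of $\R^{O_i}$ that is orthonormal for $M_{O_i}$ and diagonalizes $\Sigma^0_{O_i}$.
Order it so that the values $\omega_{ij}=u_{ij}^\top\Sigma^0_{O_i}u_{ij}$ are nondecreasing in~$j$.
We make the same choice for cases with the same $O_i$, and we make it a semialgebraic function of $(B,\Sigma^0)$.
This is possible by semialgebraic choice (van den Dries, 1998, Chapter~6).

Let $B_i$ consist of the columns of $B$ indexed by $O_i$.
The vectors $v_{ij}=(-B_iu_{ij},u_{ij})$, $j\le d_i$, are orthonormal in $\R^{p+d_i}$.
Put
\[
b_{ij}=v_{ij}^\top z_i=u_{ij}^\top(y_i-B^\top x_i)_{O_i},
\]
so that $|b_{ij}|\le|z_i|$.
At the parameter value $(B,\Sigma^0+\epsilon M)$ we have
\begin{equation}\label{eq:diag}
|\Sigma_{O_i}|=|M_{O_i}|\prod_j(\omega_{ij}+\epsilon),\qquad r_i=r_i(\epsilon)=\sum_j\frac{b_{ij}^2}{\omega_{ij}+\epsilon}.
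\end{equation}

\begin{lemma}\label{lem:count}
Suppose that $n_c\ge p+d$.
There is a closed null set $\mathcal N\subset\mathcal Z$, and for each data set a number $\eta>0$, such that the following hold for every $\ell$ and every $(B,\Sigma^0)\in\mathcal T_\ell$.
\begin{enumerate}
\item[(i)] At most $f_\ell$ complete cases have $|b_{ij}|<\eta$ for all $j\le\ell$.
\item[(ii)] If the data lie outside $\mathcal N$, then $f_\ell\le p+d-\ell$, and at most $N_\ell$ of all the numbers $|b_{ij}|$ are smaller than $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
No orthonormal system of $\ell$ vectors is orthogonal to $f_\ell+1$ of the complete $z_i$.
The set of these systems is compact, which gives~(i).

For (ii), we use the dimension theory of semialgebraic sets (van den Dries, 1998, Chapter~4): images and closures do not increase dimension, and the dimension of a set is at most that of a projection plus the largest dimension of a fiber.
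Let $\mathcal V_\ell$ be the closure of the image of $\mathcal T_\ell$ under the map $(B,\Sigma^0)\mapsto(v_{ij})$.
It is compact and semialgebraic, and its dimension is at most $N_\ell$.
At each of its points, $(v_{ij})_j$ is orthonormal for every~$i$.

For a set $\mathcal I$ of $N_\ell+1$ pairs $(i,j)$, consider
\[
\{(v,z)\in\mathcal V_\ell\times\mathcal Z:\ v_{ij}^\top z_i=0\text{ for all }(i,j)\in\mathcal I\}.
\]
For fixed $v$, these are $N_\ell+1$ independent homogeneous linear equations in $z$.
If there is an intercept, their solution set in $\mathcal Z$ is empty when the equations for some case force its first coordinate to vanish.
In all other situations, the solution set has codimension $N_\ell+1$ in~$\mathcal Z$.
So the displayed set has dimension less than $\dim\mathcal Z$.
Its projection on $\mathcal Z$ is therefore null, and it is closed because $\mathcal V_\ell$ is compact.

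Let $\mathcal N$ be the union of these finitely many projections and of the closed null set on which some $p+d$ complete $z_i$ are linearly dependent.
Outside $\mathcal N$ we have $f_\ell\le p+d-\ell$.
Moreover, each function $\max_{(i,j)\in\mathcal I}|v_{ij}^\top z_i|$ is positive and continuous on $\mathcal V_\ell$, and hence bounded away from zero.
\end{proof}

Let $j_i\in\{0,\dots,d_i\}$ be the largest $j$ such that $|b_{i1}|,\dots,|b_{ij}|$ are all smaller than $\eta$.
Let $\omega_*$ be the smallest positive eigenvalue of $M^{-1}\Sigma^0$, with $\omega_*=\infty$ if $\ell=d$.
Write $L_i(\epsilon)$ for the likelihood of case $i$ at $(B,\Sigma^0+\epsilon M)$.

\begin{lemma}\label{lem:ratio}
Uniformly over $\mathcal T_\ell$ and $0<\epsilon\le\epsilon'\le\min(\omega_*,1)$,
\[
L_i(\epsilon)/L_i(\epsilon')\lesssim(\epsilon'/\epsilon)^{\min(j_i,\ell)/2}.
\]
If case $i$ is complete and $j_i<\ell$, then $L_i(\epsilon)/L_i(\epsilon')\lesssim(\epsilon/\epsilon')^{(\nu+d-\ell)/2}$.
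\end{lemma}

\begin{proof}
Put $\kappa_j=(\omega_{ij}+\epsilon')/(\omega_{ij}+\epsilon)$, so that $\epsilon'/\epsilon\ge\kappa_1\ge\kappa_2\ge\dots\ge1$.
By the Courant--Fischer theorem, $\omega_{ij}\ge\omega_*$ for $j>\ell$, and so $\kappa_j\le2$ for these $j$.
By \eqref{eq:tail} and \eqref{eq:diag},
\begin{equation}\label{eq:ratio}
\frac{L_i(\epsilon)}{L_i(\epsilon')}\asymp\prod_{j=1}^{d_i}\kappa_j^{1/2}\left\{\frac{1+r_i(\epsilon')}{1+r_i(\epsilon)}\right\}^{(\nu+d_i)/2}.
\end{equation}
The term in braces is at most~$1$, which settles the case $j_i=d_i$.

Otherwise put $s=j_i+1$, so that $|b_{is}|\ge\eta$.
We claim that
\begin{equation}\label{eq:claim}
1+r_i(\epsilon')\lesssim\{1+r_i(\epsilon)\}/\kappa_s .
\end{equation}
The terms of $r_i(\epsilon')$ with $j\le s$ equal those of $r_i(\epsilon)$ divided by $\kappa_j\ge\kappa_s$.
Each term with $j>s$ is at most $|z_i|^2\eta^{-2}$ times the term with $j=s$.
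Finally, $\kappa_s\le1+(\omega_{is}+\epsilon)^{-1}\le1+\eta^{-2}r_i(\epsilon)$, which takes care of the constant~$1$.
This proves \eqref{eq:claim}.

Since $\prod_{j\ge s}\kappa_j^{1/2}\le\kappa_s^{d_i/2}$, the ratio \eqref{eq:ratio} is at most a constant times $\prod_{j\le j_i}\kappa_j^{1/2}$.
This is the first assertion.
For a complete case, $\omega_{i1}=\dots=\omega_{i\ell}=0$.
If $s\le\ell$, then $\kappa_s=\epsilon'/\epsilon$ and $\prod_j\kappa_j\lesssim(\epsilon'/\epsilon)^\ell$, which gives the second assertion.
\end{proof}

\subsection{A one-dimensional inequality}

We use the following version of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
Let $F$ be a positive measurable function on $[1,\infty)$ such that, for some $\gamma>0$,
\begin{equation}\label{eq:decay}
F(\sigma)\le C_0e^{-\gamma(\sigma-\sigma')}F(\sigma')\qquad\text{for }1\le\sigma'\le\sigma .
\end{equation}
If $|h(\sigma)-h(\sigma')|\le\int_{\sigma'}^\sigma H$ for all $1\le\sigma'\le\sigma$, then
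\[
\int_2^\infty h^2F\le C\left(\int_1^2h^2F+\int_1^\infty H^2F\right),
\]
where $C$ depends only on $C_0$ and $\gamma$.
\end{lemma}

\begin{proof}
For $1\le\sigma'\le2\le\sigma$, the Cauchy--Schwarz inequality gives
\[
h(\sigma)^2\le2h(\sigma')^2+\frac4\gamma\int_1^\sigma H(u)^2e^{\gamma(\sigma-u)/2}\df u .
\]
Multiply by $F(\sigma)$.
Apply \eqref{eq:decay} with $\sigma'$ in the first term and with $u$ in the second.
Then integrate over $\sigma>2$ and $\sigma'\in[1,2]$.
\end{proof}

We also use polar coordinates.
If $S=U\diag(e^{\tau_1},\dots,e^{\tau_d})U^\top$ with $U$ orthogonal and the $\tau_j$ ordered, then
\begin{equation}\label{eq:polar}
|S|^{-(d+1)/2}\df S\propto\prod_{j<k}\sinh(|\tau_k-\tau_j|/2)\df\tau\df U
\end{equation}
(Muirhead, 1982, Theorem~3.2.17).
The measure on the left is invariant under $S\mapsto TST^\top$ for invertible~$T$.
From now on, $\tilde\pi$ is the unnormalized posterior measure and $H$ is an upper gradient of~$h$.

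\subsection{Raising the small eigenvalues}

For fixed $B$, apply \eqref{eq:polar} to $S=M^{-1/2}\Sigma M^{-1/2}$, with $\tau_1\le\dots\le\tau_d$.
Put $\tau_{d+1}=\infty$ and define
\[
s_\ell=\min(\tau_{\ell+1},0)-\tau_\ell,\qquad R_0=\Theta,\qquad R_\ell=\{s_1\le2,\dots,s_\ell\le2\}.
\]
We show that, for $\ell=1,\dots,d$,
\begin{equation}\label{eq:step}
\int_{R_{\ell-1}}h^2\df\tilde\pi\lesssim\int_{R_\ell}h^2\df\tilde\pi+\int H^2\df\tilde\pi .
\end{equation}

On $R_{\ell-1}\cap\{s_\ell\ge1\}$ we have $\tau_\ell<0$, so $s_j=\tau_{j+1}-\tau_j$ for $j<\ell$.
Fix $B$, $U$, $\tau_{\ell+1},\dots,\tau_d$ and $s_1,\dots,s_{\ell-1}$, and let $\sigma=s_\ell$ vary in $[1,\infty)$.
This shifts $\tau_1,\dots,\tau_\ell$ together and traces a path with $\|\dot\theta\|_\theta=1$.
These paths foliate $R_{\ell-1}\cap\{s_\ell\ge1\}$, the change of variables from $\tau$ has unit Jacobian, and the part $1\le\sigma\le2$ of each path lies in $R_\ell$.
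Let $F(\sigma)$ be the density of $\tilde\pi$ in these coordinates.
By Lemma~\ref{lem:hardy} and Fubini's theorem, it suffices to prove \eqref{eq:decay} with constants that do not depend on the path.

Put $\epsilon=e^{\tau_\ell}$ and
\[
\Sigma^0=M^{1/2}U\diag(0,\dots,0,e^{\tau_{\ell+1}},\dots,e^{\tau_d})U^\top M^{1/2}.
\]
The pair $(B,\Sigma^0)\in\mathcal T_\ell$ is constant along the path.
Moreover, $\epsilon=\min(\omega_*,1)e^{-\sigma}$ and
\[
e^{-2d}(\Sigma^0+\epsilon M)\preceq\Sigma\preceq\Sigma^0+\epsilon M .
\]
This order passes to principal submatrices, so $L_i(\theta)\asymp L_i(\epsilon)$ by \eqref{eq:tail}.

Let $1\le\sigma'\le\sigma$ and put $\Delta=e^{(\sigma-\sigma')/2}=(\epsilon'/\epsilon)^{1/2}$.
We bound the factors of $F(\sigma)/F(\sigma')$ in turn.
In \eqref{eq:polar}, only the $\ell(d-\ell)$ factors with $j\le\ell<k$ change.
Their arguments are at least $1/2$, so together they contribute $\lesssim\Delta^{\ell(d-\ell)}$.
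The remaining power $|\Sigma|^{-(m-d)/2}$ in the prior contributes $\Delta^{\ell(m-d)}$.
The exponential factor in the prior contributes at most~$1$, because $\Sigma$ decreases as $\sigma$ increases.

For the likelihood, we combine Lemmas \ref{lem:count} and~\ref{lem:ratio}.
At least $n_c-f_\ell$ complete cases have $j_i<\ell$, and each contributes $\lesssim\Delta^{-(\nu+d-\ell)}$.
Every other case contributes $\lesssim\Delta^{\min(j_i,\ell)}$.
Outside $\mathcal N$ we have $\sum_ij_i\le N_\ell$ and $f_\ell\le p+d-\ell$.
So \eqref{eq:decay} holds with
\[
2\gamma=(n_c-p-d+\ell)(\nu+d-\ell)-N_\ell-\ell(m-\ell),
\]
which is positive under \eqref{eq:C1}.
For arbitrary data, the bound $\min(j_i,\ell)\le\ell$ gives instead
\[
2\gamma=(n_c-f_\ell)(\nu+d-\ell)-\ell(n-n_c+f_\ell)-\ell(m-\ell),
\]
which is positive under \eqref{eq:C2}.
This proves \eqref{eq:step}.

\subsection{Lowering the large eigenvalues}

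On $R_d$ we have $\tau_1\ge-2d$, that is, $\Sigma\succeq e^{-2d}(I+B^\top B)$.
With $\Lambda=B\Sigma^{-1/2}$, it follows that
\[
R_d\subseteq P_0=\{\Sigma\succeq e^{-2d}I,\ \|\Lambda\|\le e^{d}\}.
\]
On $P_0$, all the $r_i$ and $\tr(\Sigma^{-1}A)$ are bounded.
Since $\mathrm dB=|\Sigma|^{p/2}\df\Lambda$, on this set
\begin{equation}\label{eq:large}
\mathrm d\tilde\pi\asymp|\Sigma|^{-(n_c+m-p-d)/2}\prod_{i:\,d_i<d}|\Sigma_{O_i}|^{-1/2}\cdot|\Sigma|^{-(d+1)/2}\df\Sigma\df\Lambda .
\end{equation}

Now apply \eqref{eq:polar} to $\Sigma$ itself, with the order reversed: $\tau_1\ge\dots\ge\tau_d\ge\tau_{d+1}:=-2d$.
Put $s_\ell=\tau_\ell-\tau_{\ell+1}$ and $P_\ell=P_0\cap\{s_1\le2,\dots,s_\ell\le2\}$.
Fix $\Lambda$, $U$ and all the $s_j$ with $j\ne\ell$, and let $\sigma=s_\ell$ vary in $[1,\infty)$.
A path that meets $P_{\ell-1}$ stays in it, and its part $1\le\sigma\le2$ lies in $P_\ell$.

Let $\Pi$ be the projection on the first $\ell$ columns of $U$.
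Along the path, $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=\Pi$ and $\dot B\Sigma^{-1/2}=\Lambda\Pi/2$, so the speed is bounded.
The matrix $\Sigma$ increases with $\sigma$, so the product over the incomplete cases in \eqref{eq:large} is nonincreasing.
Bounding the factors in \eqref{eq:polar} as before, we obtain \eqref{eq:decay} with
\begin{equation}\label{eq:gamma2}
2\gamma=\ell(n_c+m-p-2d+\ell).
\end{equation}
This is positive by (H1).
Hence \eqref{eq:step} also holds with $P_{\ell-1}$ and $P_\ell$ in place of $R_{\ell-1}$ and $R_\ell$.

\subsection{Completion of the proof}

Combining the $2d$ inequalities gives
\begin{equation}\label{eq:global}
\int h^2\df\tilde\pi\lesssim\int_{P_d}h^2\df\tilde\pi+\int H^2\df\tilde\pi .
\end{equation}
The set $P_d$ is a compact subset of $\Theta$.
Taking $h=1$ and $H=0$ shows that $\tilde\pi$ is finite.

Since $\Theta$ is convex, there is a bounded convex open set $\Omega\supset P_d$ whose closure lies in $\Theta$.
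On $\Omega$, the posterior density is bounded above and below, and $\|\cdot\|_\theta$ is comparable to the Euclidean norm.
The classical Poincar\'e inequality on a convex set, obtained by integrating along segments, gives
\[
\int_\Omega(h-\bar h)^2\df\tilde\pi\lesssim\int_\Omega H^2\df\tilde\pi,
\]
where $\bar h$ is the Lebesgue mean of $h$ on $\Omega$.
Applying \eqref{eq:global} to $h-\bar h$ proves the variance bound.

For the moment bound, repeat the proof of finiteness with the density of $\tilde\pi$ multiplied by $\Phi^2$, where $\Phi=1+\|\Sigma\|+\|B\|^2$.
Along the first family of paths, $\Phi$ is nonincreasing in $\sigma$, so \eqref{eq:decay} is preserved.
On $P_0$ we have $\Phi\asymp e^{\tau_1}$, so the constant $\gamma$ in \eqref{eq:gamma2} is reduced by~$2$.
It remains positive for every $\ell$ when $n_c>p+2d-m+3$.
\qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

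Condition \eqref{eq:fail} implies $d\nu+3q^2<qd$, so $q>\nu$ and $3q<d$.
The posterior based on $d+1$ complete cases is proper for almost all values of these cases (Fern\'andez and Steel, 1999).
By Fubini's theorem, it stays proper for almost all values of the remaining observations, as in Li et al.\ (2022, Section~4.3).

Split the coordinates into blocks 1, 2 and 3, of sizes $q$, $d-2q$ and $q$.
The model, the missing structure and the algorithm are equivariant under invertible affine maps of the first $d-q$ coordinates.
For almost all data we may therefore assume that the $q+1$ partially observed cases vanish in block~2, and that their values in block~1 are $0$ and the standard basis vectors of $\R^q$.

\subsection{A scaling limit of the posterior}

Write $\mu=B^\top$.
Parametrize $(\mu,\Sigma)$ by the location $\mu_1$ and scatter $\Sigma_{11}$ of block~1, together with the regression of blocks 2 and 3 on block~1.
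This regression has intercept $\alpha=(\alpha_2,\alpha_3)$, slope $\Gamma$ with row blocks $\Gamma_2$ and $\Gamma_3$, and residual scatter $\Psi$.
The Jacobian is $|\Sigma_{11}|^{d-q}$, and $|\Sigma|=|\Sigma_{11}||\Psi|$.
For a large number $\lambda$, set
\[
\mu_1=\lambda\tilde\mu,\quad\Sigma_{11}=\lambda^2\tilde\Sigma,\quad
\Gamma=\tilde\Gamma/\lambda,\quad\alpha_2=\tilde\alpha/\lambda,\quad\Psi=\tilde\Psi/\lambda^2 .
\]
Group the new variables as $\xi=(\tilde\Gamma_2,\tilde\Gamma_3,\alpha_3)$ and $\phi=(\tilde\mu,\tilde\Sigma,\tilde\alpha,\tilde\Psi)$, and let
\[
\Xi_\delta=\{\xi:\ \|\tilde\Gamma_2\|\le\delta,\ \|\tilde\Gamma_3-I\|\le\delta,\ |\alpha_3|\le\delta\}.
\]
For a complete case, let $e_i\in\R^{d-q}$ be its value in blocks 2 and 3, minus $(0,\alpha_3)$.
For almost all data, we can fix $\delta<1/4$ such that any $d-q$ of the $e_i$ are linearly independent throughout $\Xi_{2\delta}$.
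Let $\zeta_0=\tilde\alpha$, and for $l=1,\dots,q$ let $\zeta_l$ be $\tilde\alpha$ plus the $l$th column of $\tilde\Gamma_2$.

As $\lambda\to\infty$, the three types of cases behave as follows.
\begin{itemize}
\item For a complete case, $r_i/\lambda^2\to e_i^\top\tilde\Psi^{-1}e_i$.
\item For the $q+1$ cases that observe blocks 1 and 2, $r_i\to\tilde\mu^\top\tilde\Sigma^{-1}\tilde\mu+\zeta_l^\top\tilde\Psi_{22}^{-1}\zeta_l$.
\item Block 3 has location $\alpha_3+\tilde\Gamma_3\tilde\mu$, and its scatter matrix tends to $\tilde\Gamma_3\tilde\Sigma\tilde\Gamma_3^\top$.
\end{itemize}
Let $L'$ be the likelihood of the $n'$ cases that observe block~3, and put $m'=n_c-d+3q+1$.
The posterior density of $(\xi,\phi)$, divided by a constant that depends on $\lambda$, converges to
\begin{align*}
\pi_\infty={}&|\tilde\Sigma|^{-(m'+1)/2}\,L'(\alpha_3+\tilde\Gamma_3\tilde\mu,\ \tilde\Gamma_3\tilde\Sigma\tilde\Gamma_3^\top)\\
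&\times\prod_{l=0}^q|\tilde\Psi_{22}|^{-1/2}\big(\nu+\tilde\mu^\top\tilde\Sigma^{-1}\tilde\mu+\zeta_l^\top\tilde\Psi_{22}^{-1}\zeta_l\big)^{-(\nu+d-q)/2}\\
&\times|\tilde\Psi|^{-(n_c+d+1)/2}\prod_{i\text{ complete}}(e_i^\top\tilde\Psi^{-1}e_i)^{-(\nu+d)/2}.
\end{align*}
The convergence is uniform for $\xi\in\Xi_{2\delta}$ and $\phi$ in compact sets.

\begin{lemma}\label{lem:finite}
If $n'$ is large enough, then for almost all data $\pi_\infty$ has finite mass on $\{\xi\in\Xi_{2\delta}\}$.
\end{lemma}

\begin{proof}
Drop the nonnegative term $\tilde\mu^\top\tilde\Sigma^{-1}\tilde\mu$ from the second line.
After an affine change of variables with bounded Jacobian, the first line is an unnormalized posterior density for $n'$ complete $q$-dimensional observations, with prior exponent~$m'$.
By Theorem~\ref{thm:generic} and Remark~\ref{rem:simple}, it is integrable in $(\tilde\mu,\tilde\Sigma)$ when $n'$ is large, for almost all data.
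The integral is bounded on $\Xi_{2\delta}$.

Each factor in the second line is now at most a constant times $|\tilde\Psi_{22}|^{-1/2}$, and its integral over $\zeta_l\in\R^{d-2q}$ is a finite constant.
Integrating over the bounded columns of $\tilde\Gamma_2$, and then over $\tilde\alpha$, therefore gives at most a constant times $\min(1,|\tilde\Psi_{22}|^{-q/2})$.

It remains to integrate over $\tilde\Psi$.
Put $d'=d-q$.
The invariant measure $|\tilde\Psi|^{-(d'+1)/2}\df\tilde\Psi$ is proportional to the image of $|\det V|^{-d'}\df V$ under the map $V\mapsto(V^\top V)^{-1}$ on $d'\times d'$ matrices.
Also, $|\tilde\Psi_{22}|^{-1/2}\le\|V\|^{d-2q}$.
So it suffices to bound
\[
\int|\det V|^{n_c+q-d'}\prod_{i\text{ complete}}|Ve_i|^{-(\nu+d)}\,\min\big(1,\|V\|^{q(d-2q)}\big)\df V .
\]
Split the domain according to which $d'$ of the $n_c$ lengths $|Ve_i|$ are smallest.
On each piece, use the corresponding vectors $Ve_i$ as the variables of integration.
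Let their lengths be $\rho_1,\dots,\rho_{d'}$, with maximum~$R$.
Uniformly on $\Xi_{2\delta}$, the Jacobian is bounded, $\|V\|\lesssim R$, and $|\det V|\lesssim\prod_j\rho_j$ by Hadamard's inequality.
The other $n_c-d'$ lengths are at least $R$.

With $a=n_c+q-\nu-d>0$, each piece is thus at most a constant times
\[
\int R^{-(n_c-d')(\nu+d)}\min\big(1,R^{q(d-2q)}\big)\prod_{j=1}^{d'}\rho_j^{a}\frac{\mathrm d\rho_j}{\rho_j}
\asymp\int_0^\infty R^{q(d-q)-n_c(\nu+q)}\min\big(1,R^{q(d-2q)}\big)\frac{\mathrm dR}R .
\]
This converges at infinity because $n_c>d$.
It converges at zero because $n_c(\nu+q)<q(2d-3q)$.
\end{proof}

\subsection{One step of the chain}

Take $n'\ge d+1$ as well.
For a compact set $\mathcal C$ of values of $\phi$, let $\mathcal A_\lambda\subset\Theta$ correspond to $\Xi_\delta\times\mathcal C$.

\begin{lemma}\label{lem:slow}
For almost all data and every $\epsilon>0$, there are a compact set $\mathcal C'\supset\mathcal C$ and a constant $C$ with the following property.
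For all large $\lambda$ and every starting point in $\mathcal A_\lambda$, the next state lies in $\Xi_{\delta+C/\lambda}\times\mathcal C'$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Choose $T$ with $TT^\top=\Sigma$, and write the next state as $(\mu+T\beta,\,T\Omega T^\top)$.
We first show that the distributions of $(\beta,\Omega)$ are tight, with $\Omega$ taking values in the positive definite matrices.
This does not depend on the choice of $T$, since two choices differ by an orthogonal matrix.

For the completed data, put $\varepsilon_i=T^{-1}(Y_i-\mu)$ and
\[
W_+=\sum_iW_i,\qquad \bar\varepsilon=\sum_iW_i\varepsilon_i/W_+,\qquad
S=\sum_iW_i(\varepsilon_i-\bar\varepsilon)(\varepsilon_i-\bar\varepsilon)^\top .
\]
In the P step, $\Omega$ is inverse Wishart with $n-1$ degrees of freedom and scale $S$, and $\beta$ given $\Omega$ is $\mathrm N_d(\bar\varepsilon,\Omega/W_+)$.
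By Lemma~\ref{lem:info}, $\sum_iW_i|\varepsilon_i|^2$ has bounded mean.
It bounds both $\|S\|$ and $W_+|\bar\varepsilon|^2$.
So it suffices to bound $W_+$ and $S$ from below in probability.

Both can only decrease if we keep just the $n'$ cases that observe block~3.
Choose $T$ so that the first $q$ entries of $\varepsilon_i$ are the standardized values of block~3.
For these cases, the other entries of $\varepsilon_i$ are independent $\mathrm N(0,1/W_i)$ variables given the weights.
The joint law of their $(W_i,\varepsilon_i)$ depends only on the location and scatter of block~3, and it does so continuously.
These parameters stay in a compact set on $\mathcal A_\lambda$.
For almost all data, the observed values affinely span $\R^q$.
Since $n'\ge d+1$, the matrix $S$ formed from these cases is then almost surely positive definite.
Tightness follows.

Now take
\[
T=\begin{pmatrix}\Sigma_{11}^{1/2}&0\\ \Gamma\Sigma_{11}^{1/2}&\Psi^{1/2}\end{pmatrix},
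\]
and let $(\beta_1,\Omega_{11},\alpha^\circ,\Gamma^\circ,\Psi^\circ)$ be the regression coordinates of $(\beta,\Omega)$, which are also tight.
The next state has coordinates
\begin{gather*}
\mu_1'=\mu_1+\Sigma_{11}^{1/2}\beta_1,\qquad
\Sigma_{11}'=\Sigma_{11}^{1/2}\Omega_{11}\Sigma_{11}^{1/2},\qquad
\Psi'=\Psi^{1/2}\Psi^\circ\Psi^{1/2},\\
\Gamma'=\Gamma+\Psi^{1/2}\Gamma^\circ\Sigma_{11}^{-1/2},\qquad
\alpha'=\alpha+\Psi^{1/2}(\alpha^\circ-\Gamma^\circ\Sigma_{11}^{-1/2}\mu_1).
\end{gather*}
On $\mathcal A_\lambda$, both $\Psi^{1/2}$ and $\Sigma_{11}^{-1/2}$ are $O(1/\lambda)$, and $\Sigma_{11}^{-1/2}\mu_1$ is bounded.
Hence $\Gamma'-\Gamma=O_P(\lambda^{-2})$ and $\alpha'-\alpha=O_P(\lambda^{-1})$, uniformly.
In the scaled variables, $\phi'$ is tight and $\xi'-\xi=O_P(1/\lambda)$.
\end{proof}

\subsection{Absence of a spectral gap}

Fix $\epsilon>0$.
By Lemma~\ref{lem:finite}, we can choose a compact $\mathcal C$ with
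\[
\pi_\infty(\Xi_\delta\times\mathcal C^c)\le\epsilon\,\pi_\infty(\Xi_\delta\times\mathcal C).
\]
Let $\mathcal A_\lambda'\subset\Theta$ correspond to the set $\Xi_{\delta+C/\lambda}\times\mathcal C'$ of Lemma~\ref{lem:slow}.
By that lemma and the invariance of~$\pi$,
\[
\int_{\mathcal A_\lambda}K(\theta,\mathcal A_\lambda^c)\,\pi(\mathrm d\theta)\le\epsilon\,\pi(\mathcal A_\lambda)+\pi(\mathcal A_\lambda'\setminus\mathcal A_\lambda).
\]
The scaled densities converge uniformly on $\Xi_{2\delta}\times\mathcal C'$, so
\[
\lim_{\lambda\to\infty}\frac{\pi(\mathcal A_\lambda'\setminus\mathcal A_\lambda)}{\pi(\mathcal A_\lambda)}
=\frac{\pi_\infty\{\Xi_\delta\times(\mathcal C'\setminus\mathcal C)\}}{\pi_\infty(\Xi_\delta\times\mathcal C)}\le\epsilon .
\]
Also, $\pi(\mathcal A_\lambda)\to0$, because $\|\Sigma\|\to\infty$ uniformly on $\mathcal A_\lambda$.
The indicator $f$ of $\mathcal A_\lambda$ therefore satisfies
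\[
\int f\,(f-Kf)\df\pi\le3\epsilon\var_\pi f
\]
for large $\lambda$.
Since $\epsilon$ is arbitrary, $K$ has no spectral gap.
The chain is reversible, so it is not geometrically ergodic.
\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2023). Weak Poincar\'e inequalities for Markov chains: theory and applications. arXiv:2312.11689.
\item de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.
\item Fern\'andez, C. and Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.
\item Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.
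\item Hobert, J. P., Jung, Y. J., Khare, K. and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. \emph{Scandinavian Journal of Statistics} 45, 513--533.
\item Kent, J. T. and Tyler, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. \emph{Annals of Statistics} 19, 2102--2119.
\item Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\item Li, H., Qin, Q. and Jones, G. L. (2022). Convergence analysis of data augmentation algorithms for Bayesian robust multivariate linear regression with incomplete data. arXiv:2212.01712.
\item Liu, C. (1996). Bayesian robust multivariate linear regression with incomplete data. \emph{Journal of the American Statistical Association} 91, 1219--1227.
\item Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
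\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Annals of Statistics} 36, 95--117.
\item Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electronic Communications in Probability} 2, 13--25.
\item Roy, V. and Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. \emph{Journal of Multivariate Analysis} 101, 1190--1202.
\item Schafer, J. L. (1997). \emph{Analysis of Incomplete Multivariate Data}. Chapman \& Hall.
\item Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. \emph{Journal of the American Statistical Association} 82, 528--540.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
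\end{list}

\end{document}
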